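# Bandits with concave rewards and convex knapsacks: a short proof by square roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound of Agrawal and Devanur for bandits with a concave objective and convex constraints. The algorithm and its confidence intervals are unchanged, and all constants are explicit. The proof measures errors by $|\sqrt x-\sqrt y|$ and compares the data of each arm with the total probability the arm has received. A single event is needed, and on it the validity and the accuracy of the intervals follow from one chain of triangle inequalities. The same event gives the problem-dependent bound for bandits with knapsacks.

## 1. Introduction

A multi-armed bandit algorithm has to learn which actions are good while it is being scored on them. Classically, the score is a sum of rewards. Badanidiyuru, Kleinberg and Slivkins [6] added budgets, obtaining Bandits with Knapsacks (BwK). Agrawal and Devanur [1, 2] went further. In their model, called BwCR, each play returns a vector, and the average vector should lie in a convex set and score well under a concave function. Their main theorem [1, Theorem 4.1] says that an extension of the UCB algorithm [3] has near-optimal regret for both goals.

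Their proof has an easy half, which uses convexity, and a technical half. The technical half shows that the confidence intervals contain the true means, and that forecasts drawn from them add up to nearly what is observed. It imports a concentration lemma with a data-dependent radius and adapts it to the estimator. It then splits the forecast error into three parts. Two are bounded by separate martingale arguments. The third is bounded by reindexing the radii and importing another lemma.

In this paper we replace the technical half, using two observations. First, after taking square roots, the data-dependent intervals lie between two balls of *constant* radius. Second, if an arm's progress is measured by the probability it has received, then the errors telescope, and no martingale has to involve the forecasts. Together these reduce the analysis to a comparison of five numbers, for one arm and one coordinate at a time.

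## 2. Preliminaries and main results

### 2.1 Bandits with concave rewards and convex knapsacks (BwCR)

There are $m$ arms and $T$ rounds. In round $t$ the learner uses the past to choose $\mathbf p_t$ in the simplex $\Delta_m$, draws an arm $i_t\sim\mathbf p_t$, and sees a fresh sample $\mathbf v_t\in[0,1]^d$ from that arm's distribution. The mean of arm $i$ is column $i$ of an unknown matrix $\mathbf V\in[0,1]^{d\times m}$.

The learner knows a convex set $S$ and a concave $L$-Lipschitz function $f$ on $[0,1]^d$. As in [1], distances are measured in an $L_q$ norm. We use only that $\|\mathbf x\|\le\|\mathbf 1_d\|\,\|\mathbf x\|_\infty$, where $\mathbf 1_d$ is the all-ones vector. The norms for $f$ and $S$ may differ.

Let $\bar{\mathbf v}=\frac1T\sum_t\mathbf v_t$. Let $\mathrm{OPT}_f$ be the supremum of $\mathbb E f(\bar{\mathbf v})$ over adaptive policies that know the distributions and achieve $\bar{\mathbf v}\in S$, either almost surely or just in expectation. Such a policy is assumed to exist. The two regrets are

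$$\text{avg-regret}_1(T)=\mathrm{OPT}_f-f(\bar{\mathbf v}),\qquad \text{avg-regret}_2(T)=\operatorname{dist}(\bar{\mathbf v},S).$$

The following observation from [1] is Jensen's inequality. Appendix A has the proof.

**Lemma 2.1.** *Some $\mathbf p^*\in\Delta_m$ has $\operatorname{dist}(\mathbf V\mathbf p^*,S)=0$ and $f(\mathbf V\mathbf p^*)\ge\mathrm{OPT}_f$.*

### 2.2 Summary of results

Theorem 3.1 below is the main theorem of [1]. With probability $1-\delta$, the two regrets are at most

$$17L\|\mathbf 1_d\|\sqrt{\gamma m/T}\quad\text{and}\quad 17\|\mathbf 1_d\|\sqrt{\gamma m/T},\qquad \gamma=O(\log(mTd/\delta)).$$

The two proofs compare as follows.

| | Proof in [1] | This proof |
|---|---|---|
| Imported lemmas | empirical-radius concentration (independent and martingale forms); a bound on sums of radii | none |
| Probabilistic steps | three: coverage, outcome noise, sampling noise | one |
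| Concentration applied to | observations and optimistic estimates | counts and totals of each arm |
| Sum of errors | reindexed by number of plays, with a two-term radius | telescopes |

For BwK, the analysis in [1] needs four more concentration bounds. Ours needs none (Theorem 3.2). We do not treat the linear contextual extension.

### 2.3 Related work

The closest work is [1], whose proof is the simplest earlier one that we know for this theorem. Our comparisons and numbering refer to its arXiv version. We keep its algorithm and its reduction of the theorem to two properties of the intervals. Its concentration lemma comes from [10, 5, 6]; see [13] for a proof with explicit constants.

Later work refines the analysis for BwK [15], and carries it to reinforcement learning [7] and to non-stationary environments [12]. These papers express their radii through the realized numbers of plays. The last two also switch to Hoeffding-type intervals.

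Our tools are old. Square-root tail bounds for the binomial distribution are due to Okamoto [14]. Lemma 2.2 combines this form with Freedman's exponential comparison of a sum and its conditional means [9], and we do not claim it as new. Hellinger-type confidence bounds for bandits appear in [11]. Cumulative probabilities stand in for counts in reinforcement learning, for example in [8]. The telescoping inequality is standard in online learning [4]. Our contribution is to combine these so that a single chain, (6) below, proves both properties.

### 2.4 Square-root distance

For $x,y\ge0$ let $D(x,y)=|\sqrt x-\sqrt y|$. This is a metric, and $D(cx,cy)=\sqrt c\,D(x,y)$. Raising one or both arguments by at most $1$ changes it by at most $1$. Writing $D=D(x,y)$, we also have

$$D\max\{\sqrt y,D\}\ \le\ |x-y|=D\,(\sqrt x+\sqrt y)\ \le\ D\,(2\sqrt y+D).\tag{1}$$

**Lemma 2.2.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$. Put $X=\sum_tX_t$ and $M=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$. For every $a>0$,*

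$$\Pr[D(X,M)>a+1]\le2\sqrt T\,e^{-a^2}.$$

*Proof.* For $z>0$, convexity gives $z^{X_t}\le1+(z-1)X_t$. Taking conditional expectations and using $1+w\le e^w$, we see that $Q_z=z^Xe^{(1-z)M}$ has mean at most $1$.

Fix $x,y>0$ with $|x-y|=a$, and take $z=x/y$. Suppose that the list $\sqrt X,x,y,\sqrt M$ is monotone, in either direction. Since $\ln z\ge1-1/z$,

$$\ln Q_z\ \ge\ x^2\ln z+(1-z)y^2\ \ge\ (x^2-xy)+(y^2-xy)=a^2.$$

By Markov's inequality, the list is monotone with probability at most $e^{-a^2}$. If $D(X,M)>a+1$, it is monotone for some $\{x,y\}=\{u,u+a\}$ with $u$ an integer in $[1,\sqrt T]$. There are at most $2\sqrt T$ such ordered pairs. ∎

### 2.5 Notations

Vectors and matrices are bold. For arm $i$, coordinate $j$ and $0\le t\le T$, let

$$k_{t,i}=\sum_{s\le t}\mathbb 1\{i_s=i\},\qquad Y_{t,ji}=\sum_{s\le t}\mathbb 1\{i_s=i\}\,v_{s,j},\qquad P_{t,i}=\sum_{s\le t}p_{s,i}.$$

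These are the arm's count, its observed total, and the probability it has received. When $i$ and $j$ are fixed we drop them, and write $V$ for $V_{ji}$.

## 3. The UCB algorithm

Throughout, $0<\delta<1$ and $\gamma\ge36\ln(4mdT^2/\delta)$.

### 3.1 Bandits with concave rewards and convex knapsacks (BwCR)

Fix an arm, a coordinate and a round $t$. Put $n=k_{t-1}+1$ and $Y=Y_{t-1}$. The confidence interval of [1] has center $\hat V=Y/n$ and radius $2\sqrt{\gamma\hat V/n}+2\gamma/n$, and is clipped to $[0,1]$. Equivalently, it consists of the $U\in[0,1]$ with

$$|Un-Y|\le2\sqrt{\gamma Y}+2\gamma.\tag{2}$$

Let $\mathcal H_t$ be the set of matrices whose entries all lie in their intervals. Section 3.2 shows that, whatever rule chooses the $\mathbf p_t$, the following hold together with probability at least $1-\delta$.

1. **Validity.** $\mathbf V\in\mathcal H_t$ for every $t$.
2. **Accuracy.** Every sequence $\mathbf U_t\in\mathcal H_t$, even one chosen in hindsight, satisfies
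$$\Big\|\frac1T\sum_t\mathbf U_t\mathbf p_t-\bar{\mathbf v}\Big\|_\infty\le\eta:=17\sqrt{\gamma m/T}.$$

> **Algorithm 1** (Agrawal and Devanur). In round $t$, choose $\mathbf p_t\in\Delta_m$ to maximize
> $$\max_{\mathbf U\in\mathcal H_t}f(\mathbf U\mathbf p)\quad\text{subject to}\quad\min_{\mathbf W\in\mathcal H_t}\operatorname{dist}(\mathbf W\mathbf p,S)=0.$$
> If this program is infeasible, take any $\mathbf p_t$. Draw $i_t\sim\mathbf p_t$.

By validity, $\mathbf p^*$ is feasible in every round. So there are $\mathbf U_t,\mathbf W_t\in\mathcal H_t$ with $f(\mathbf U_t\mathbf p_t)\ge\mathrm{OPT}_f$ and $\operatorname{dist}(\mathbf W_t\mathbf p_t,S)=0$. Both conditions survive averaging, because $f$ is concave and $S$ is convex. Accuracy then gives

$$\begin{aligned}
f(\bar{\mathbf v})&\ge f\Big(\frac1T\sum_t\mathbf U_t\mathbf p_t\Big)-L\|\mathbf 1_d\|\eta\ \ge\ \mathrm{OPT}_f-L\|\mathbf 1_d\|\eta,\\
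\operatorname{dist}(\bar{\mathbf v},S)&\le\operatorname{dist}\Big(\frac1T\sum_t\mathbf W_t\mathbf p_t,S\Big)+\|\mathbf 1_d\|\eta\ =\ \|\mathbf 1_d\|\eta.
\end{aligned}\tag{3}$$

The two properties therefore imply the theorem.

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\text{avg-regret}_1(T)\le17L\|\mathbf 1_d\|\sqrt{\frac{\gamma m}T},\qquad\text{avg-regret}_2(T)\le17\|\mathbf 1_d\|\sqrt{\frac{\gamma m}T}.$$

### 3.2 Proof of the two properties

**The event.** Given the past, the increments of $k_t$ and $Y_t$ have means $p_t$ and $Vp_t$. Apply Lemma 2.2 to these $m(d+1)T$ sums, with $a=\frac12\sqrt\gamma-2\ge\sqrt{\ln(4mdT^2/\delta)}$. By a union bound, with probability at least $1-\delta$,

$$D(k_t,P_t)\le\tfrac12\sqrt\gamma-1\quad\text{and}\quad D(Y_t,VP_t)\le\tfrac12\sqrt\gamma-1\tag{4}$$

for all arms, all coordinates and all $0\le t\le T$. Assume (4). The rest is deterministic.

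**The chain.** Fix an arm, a coordinate and a round $t$. Let $n$ and $Y$ be as in (2), and let $P=P_t$. Since $0\le P-P_{t-1}\le1$, (4) at time $t-1$ shows that $D(n,P)$ and $D(Y,VP)$ are at most $\frac12\sqrt\gamma$. Also, every $U$ in the interval has

$$D(Un,Y)\le3\sqrt\gamma.\tag{5}$$

Indeed, a larger value $D$ would give $|Un-Y|\ge\frac23D\sqrt Y+\frac13D^2>2\sqrt{\gamma Y}+2\gamma$ by (1), contradicting (2).

Multiplying both arguments by $U$ or by $V$ does not increase $D$. We obtain the following chain, in which each label bounds the distance $D$ between its two neighbors:

$$UP\ \overset{\frac12\sqrt\gamma}{\longleftrightarrow}\ Un\ \overset{3\sqrt\gamma}{\longleftrightarrow}\ Y\ \overset{\frac12\sqrt\gamma}{\longleftrightarrow}\ VP\ \overset{\frac12\sqrt\gamma}{\longleftrightarrow}\ Vn.\tag{6}$$

**Validity.** The last two links give $D(Vn,Y)\le\sqrt\gamma$. By (1), $|Vn-Y|\le2\sqrt{\gamma Y}+\gamma$, so $V$ satisfies (2).

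**Accuracy.** The first three links give $\sqrt{P_t}\,D(U_t,V)\le4\sqrt\gamma$. Since $p_t=P_t-P_{t-1}\le2\sqrt{P_t}\,(\sqrt{P_t}-\sqrt{P_{t-1}})$,

$$p_t\,D(U_t,V)\le8\sqrt\gamma\,\big(\sqrt{P_t}-\sqrt{P_{t-1}}\big).\tag{7}$$

This telescopes. Using $|U_t-V|\le2D(U_t,V)$, and then (1) and (4) at time $T$,

$$\Big|\sum_tp_tU_t-Y_T\Big|\le\sum_tp_t|U_t-V|+|VP_T-Y_T|\le16\sqrt{\gamma P_T}+\tfrac12\sqrt\gamma\,\big(\sqrt{P_T}+\sqrt{k_T}\big).$$

Now add over the arms. As $\sum_iP_{T,i}=\sum_ik_{T,i}=T$, Cauchy–Schwarz bounds the total by $17\sqrt{\gamma mT}$. This proves accuracy in each coordinate, and completes the proof of Theorem 3.1. ∎

### 3.3 Bandits with knapsacks (BwK)

This extension is not needed for Theorem 3.1. In BwK, coordinate $1$ is a reward and each other coordinate is a resource with budget $B$. Play stops in the first round in which a budget is exceeded, and that round's reward is forfeited. As usual, one of the $m$ arms is a null arm, whose outcome is $\mathbf 0$. The algorithm treats it like any other arm.

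Let $\mathrm{OPT}$ be the expected total reward of the best adaptive policy. The regret is $\mathrm{OPT}$ minus the reward collected. Run Algorithm 1 with $f(\mathbf x)=x_1$ and $S=\{\mathbf x:x_j\le(1-\epsilon)B/T\text{ for all }j\ge2\}$.

**Theorem 3.2.** *Let $0\le\epsilon\le\frac12$. With probability at least $1-\delta$, the regret is at most*

$$\epsilon\,\mathrm{OPT}+O\Big(\mathrm{OPT}\sqrt{\gamma m/B}+\sqrt{\gamma m\,\mathrm{OPT}}+\gamma m\Big).$$

Appendix B deduces this from (4) with no further probability. It is the bound stated in [1, Theorem 4.2] whenever $\epsilon=O(\sqrt{\gamma m/B})$. The particular $\epsilon$ of [1] is of this order when $B\ge\gamma m\log^2T$. The choice $\epsilon=0$ is also allowed; Liu, Jiang and Li [12] observed earlier that the budget need not be shrunk.

## Appendix A. Preliminaries

*Proof of Lemma 2.1.* Take any policy allowed in the definition of $\mathrm{OPT}_f$. Let $p_i$ be the expected fraction of rounds in which it plays arm $i$. Then $\mathbb E\bar{\mathbf v}=\mathbf V\mathbf p$. By Jensen's inequality, $\operatorname{dist}(\mathbf V\mathbf p,S)=0$ and $\mathbb Ef(\bar{\mathbf v})\le f(\mathbf V\mathbf p)$. So we may take $\mathbf p^*$ to maximize $f(\mathbf V\mathbf p)$ over the nonempty compact set $\{\mathbf p\in\Delta_m:\operatorname{dist}(\mathbf V\mathbf p,S)=0\}$. ∎

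## Appendix B. BwK

*Proof of Theorem 3.2.* For the analysis, let the algorithm run for all $T$ rounds, and assume (4). Let $\tau$ be the round in which play stops, with $\tau=T$ if no budget is exceeded. Put

$$h=\gamma m,\qquad\mathbf Z=\sum_{t\le\tau}\mathbf v_t,\qquad\mathbf M=\mathbf V\mathbf P_\tau.$$

The reward collected is at least $Z_1-1$. We may assume $h\le\min\{B,\mathrm{OPT}\}$ and $Z_1\le\mathrm{OPT}$, since otherwise the bound is trivial. For $j\ge2$ we have $Z_j\le B+1$. By (4) and the triangle inequality in Euclidean $\mathbb R^m$, $D(Z_j,M_j)\le\frac12\sqrt h$ for every $j$. Hence

$$\begin{aligned}
M_1&\le\tfrac94\mathrm{OPT},&|Z_1-M_1|&=O(\sqrt{h\,\mathrm{OPT}}),\\
M_j&\le4B,&|Z_j-M_j|&=O(\sqrt{hB})\qquad(j\ge2).
\end{aligned}\tag{8}$$

**Errors.** Fix a coordinate $j$ and any $\mathbf U_t\in\mathcal H_t$, and write $D_{ti}=D(U_{t,ji},V_{ji})$. Then

$$U_{t,ji}=V_{ji}\pm2\sqrt{V_{ji}}\,D_{ti}+D_{ti}^2.\tag{9}$$

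The chain (6) and $D_{ti}\le1$ give $(P_{t,i}+\gamma)D_{ti}^2\le17\gamma$. Define

$$G_t=\prod_i\Big(\frac{P_{t,i}+\gamma}{P_{\tau,i}+\gamma}\Big)^{1/m},$$

which increases to $G_\tau=1$. We have

$$\sum_{t\le\tau}\sum_i2p_{t,i}\sqrt{V_{ji}}\,D_{ti}\le16\sqrt{hM_j},\qquad\sum_ip_{t,i}D_{ti}^2\le17h\ln\frac{G_t}{G_{t-1}}.\tag{10}$$

The first bound follows from (7) and Cauchy–Schwarz, and the second from $1-1/z\le\ln z$.

**Stopping time.** If $\tau<T$, then $Z_j>B$ for some resource $j$. In every round some $\mathbf W_t\in\mathcal H_t$ has $(\mathbf W_t\mathbf p_t)_j\le B/T$. By (8)–(10),

$$\tau B/T\ge M_j-16\sqrt{hM_j}\ge B-O(\sqrt{hB}).$$

So in all cases $\tau/T\ge1-O(\sqrt{h/B})$.

**Reward.** Let $\boldsymbol\mu$ be the first row of $\mathbf V$, and let $\mathbf u_t$ list the upper endpoints of the reward intervals. By validity,

$$\mathbf u_t\cdot\mathbf p_t\ge\mathbf u_t\cdot\mathbf q\ge\boldsymbol\mu\cdot\mathbf q\qquad\text{whenever }\mathbf q\in\Delta_m\text{ and }\mathbf V\mathbf q\in S.\tag{11}$$

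The best policy, continued with the null arm after it stops, uses at most $B+1$ of each resource. Scale its expected play frequencies by $(1-\epsilon)B/(B+1)$, and give the remaining mass to the null arm. With this $\mathbf q$, (11) gives

$$\mathbf u_t\cdot\mathbf p_t\ge(1-\epsilon)\frac B{B+1}\cdot\frac{\mathrm{OPT}}T.$$

For an integer $0\le s\le\tau$, sum this over $s<t\le\tau$. By (8)–(10) and the bound on $\tau$, the regret is at most

$$\epsilon\,\mathrm{OPT}+O\big(\mathrm{OPT}\sqrt{h/B}+\sqrt{h\,\mathrm{OPT}}\big)+\frac sT\mathrm{OPT}+17h\ln\frac1{G_s}.\tag{12}$$

**Removing a logarithm.** Taking $s=0$ leaves an additive $O(h\log T)$. The same term arises in [1, Appendix B.3] if the harmonic sum $\sum_N\gamma/N$ there is retained. To avoid it, take $s=\min\{\tau,\lceil hT/\mathrm{OPT}\rceil\}$, so that $\frac sT\mathrm{OPT}\le h+1$. If $s=\tau$, then $G_s=1$ and we are done. Suppose instead that $s\ge hT/\mathrm{OPT}$.

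By (4), $k_{t-1,i}+1\le2(P_{t-1,i}+\gamma)$, so (2) gives $u_{t,i}\ge\gamma/(P_{t-1,i}+\gamma)$. By (8), the vector $\mathbf P_\tau/(8T)$, completed with the null arm, is an admissible $\mathbf q$ in (11). The AM–GM inequality now gives

$$\mathbf u_t\cdot\mathbf p_t\ge\frac\gamma{8T}\sum_i\frac{P_{\tau,i}}{P_{t-1,i}+\gamma}\ge\frac h{8T}\Big(\frac1{G_{t-1}}-1\Big).$$

In the other direction, (9) gives $u_{t,i}\le2\mu_i+2D_{ti}^2$, so by (10),

$$\mathbf u_t\cdot\mathbf p_t\le2\boldsymbol\mu\cdot\mathbf p_t+34h\Big(\frac{G_t}{G_{t-1}}-1\Big).$$

Combine these two bounds, multiply by $G_{t-1}$, and sum over $t\le s$. Since $G_{t-1}\le G_s$,

$$\frac{hs}{8T}\le G_s\Big(\frac h8+2M_1+34h\Big)\le39\,G_s\,\mathrm{OPT}.$$

Thus $1/G_s\le312(\mathrm{OPT}/h)^2$, and the last term of (12) is $O(\sqrt{h\,\mathrm{OPT}})$. ∎
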